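\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand\Fscr{\mathcal{F}}
\newcommand\Xscr{\mathcal{X}}
\newcommand\R{\mathbb{R}}
\newcommand\F{\mathbb{F}}
\newcommand\Tna{T_{\rm na}}
\newcommand{\had}[1]{\left\lfloor #1 \right\rfloor_{\rm Had}}

\title{A Sharp Form of \\ the Van Roy-Dong Upper Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Van Roy and Dong \cite{VRD} showed that $d$ features with uniform error $\epsilon$ let an agent find an $\epsilon'$-optimal action in few trials, provided that $\kappa = d\epsilon^2/\epsilon'^2$ is small enough. We determine how few trials, and how small $\kappa$ must be. The minimax number of trials is $(1+o(1))\,d/(1-\kappa)$ for $\kappa<1$, and it jumps to $d^{2+o(1)}$ for $1<\kappa<\sqrt 8$. Agents that fix their trials in advance need $d^{2-o(1)}$ trials as soon as $\kappa>1/4$. The lower bounds rest on a construction of real vectors that asymptotically attain the Welch bound at every ratio of cardinality to dimension.
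\end{abstract}

\section{Introduction}

Van Roy and Dong \cite{VRD} studied an agent that searches for an $\epsilon'$-optimal action using $d$ features that approximate rewards to within $\epsilon$. Du, Kakade, Wang, and Yang \cite{DKWY} had shown that this search can take exponentially many trials. With an eluder dimension argument \cite{RVR}, Van Roy and Dong proved that $3d\ell$ trials suffice if $\epsilon' \geq 2\epsilon(1+\sqrt{3d\ell})$, where $\ell = \log(1+1/(d\epsilon^2))$. They left a ``grey region'' of parameters between the two results.

Lattimore, Szepesv\'ari, and Weisz \cite{LSW} approached the problem through experimental design. They achieve any tolerance $\epsilon' > 2\epsilon(1+\sqrt{2d})$ with $4d\log\log d+16$ trials, and known constructions of small designs reduce the count to $O(d)$ \cite{MO,MSTX,BMV,KPUU}. Their lower bound is about $e^{\kappa/8}/2$, where
$$\kappa = d\epsilon^2/\epsilon'^2,$$
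so it does not grow with $d$ when $\kappa$ is fixed. Smaller tolerances can be reached, at a higher cost, by combining \cite{LSW} with Barvinok's approximation of convex bodies by polytopes \cite{Barvinok}. All of these design-based methods choose their trials before seeing any outcome.

We find the exact leading term of the optimal tradeoff. For budgets $n$ with $n-d\to\infty$ and $n\leq d^{2-\eta}$, where $\eta>0$ is fixed, the best achievable tolerance is
$$\epsilon' = (1+o(1))\,\epsilon\sqrt{\frac{nd}{n-d}}.$$
No choice of design matches this. For $1/4<\kappa<1$, our algorithm uses $O(d)$ trials, whereas every agent that fixes its trials in advance needs $d^{2-o(1)}$. For smaller tolerances we give an explicit upper bound, whose exponent is optimal when $1<\kappa<\sqrt8$. We also show that needle-in-a-haystack instances, of the kind used in \cite{DKWY}, are nearly the hardest instances at every tolerance.

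Section \ref{se:bandit} formulates the problem. Sections \ref{se:lower} and \ref{se:upper} present the lower and upper bounds, and Section \ref{se:discussion} combines them. The longer proofs are in the appendix.

\section{A Bandit Learning Problem}
\label{se:bandit}

We use the model of \cite{VRD}. An agent knows a finite action set $\Xscr$, a class $\Fscr$ of functions from $\Xscr$ to $[0,1]$, and a feature map $\phi:\Xscr\to\R^d$. Write $\tilde f_\theta(x)=\theta^\top\phi(x)$. The unknown reward function $f^*\in\Fscr$ is promised to satisfy
\begin{equation}
\label{eq:accuracy}
\|f^*-\tilde f_{\theta^*}\|_\infty\leq\epsilon \quad\text{for some $\theta^*$ with } \|\theta^*\|_2\leq1,
\end{equation}
where $\epsilon>0$ is known. A trial of action $x$ reveals $f^*(x)$. The agent eventually stops and recommends an action $\hat x$, which it need not have tried. It {\it identifies an $\epsilon'$-optimal action} if $f^*(\hat x)\geq\max_x f^*(x)-\epsilon'$ with probability one, for every $f^*\in\Fscr$ that satisfies \eqref{eq:accuracy}.

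Let $T=T(d,\epsilon,\epsilon')$ be the infimum, over such agents, of the worst-case expected number of trials. The worst case is over $\Xscr$, $\Fscr$, $\phi$, and $f^*$. An agent is {\it nonadaptive} if it selects all its trials, possibly at random, before observing an outcome. Let $\Tna$ be the same quantity for nonadaptive agents.

As in the lower bound stated in \cite{VRD}, we take $0<\epsilon'<1/2$. Our upper bounds do not use this restriction. Nor do they use the class $\Fscr$, the range of the rewards, or any bound on $\theta^*$ or $\phi$.

\section{A Lower Bound}
\label{se:lower}

The following result covers both kinds of agent.

\begin{theorem}
\label{th:lower}
For all $\eta\in(0,1)$, there exists $C>0$ such that the following hold for all positive integers $d$ and $N$ with $d+C\leq N\leq d^{2-\eta}$.
\begin{enumerate}
\item[(a)] If $\epsilon'\leq(1-\eta)\,\epsilon\sqrt{Nd/(N-d)}$, then $T\geq N-1$.
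\item[(b)] If $\epsilon'\leq2(1-\eta)\,\epsilon\sqrt{Nd/(N-d)}$ and $N\geq(1+\eta)d$, then $\Tna\geq N$.
\end{enumerate}
\end{theorem}

The {\it coherence} of a family of unit vectors is the largest absolute inner product between two different members. Let $\mu(N,d)$ be the least coherence of $N$ unit vectors in $\R^d$. The hard instances of \cite{DKWY,LSW} use random vectors, whose coherence is of order $\sqrt{\log(N)/d}$. A sharp result calls for vectors that nearly meet Welch's bound \cite{Welch},
$$\mu(N,d)\geq\sqrt{\frac{N-d}{(N-1)d}}.$$
Equality requires an equiangular tight frame, and these exist only for special pairs $(N,d)$. Steiner frames \cite{FMT}, for example, give families in which $N/d$ tends to an integer. The next lemma removes such restrictions asymptotically. We know of no earlier construction that covers all limiting ratios.

\begin{lemma}
\label{le:welch}
For all $\eta\in(0,1)$, there exists $C>0$ such that, whenever $d+C\leq N\leq d^{2-\eta}$,
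$$\mu(N,d)\leq(1+\eta)\sqrt{\frac{N-d}{Nd}}.$$
\end{lemma}

\noindent The lemma is proved in Appendix \ref{ap:welch}. Given the lemma, part (a) follows from the argument of \cite{DKWY}. Part (b) requires a different instance.

\begin{proof}[Proof of Theorem \ref{th:lower}]
(a) Let $\Xscr$ consist of $N$ actions whose features are unit vectors with coherence $\mu=\mu(N,d)$. By Lemma \ref{le:welch}, $\epsilon'\mu<\epsilon$, so there is $h\in(\epsilon',1]$ with $h\mu\leq\epsilon$. Let $\Fscr$ consist of the zero function and the functions $h{\bf 1}_z$, $z\in\Xscr$. They satisfy \eqref{eq:accuracy} with $\theta^*=0$ and $\theta^*=h\phi(z)$, respectively.

Run an agent on $f^*=0$, and let $p_z$ be the probability that it neither tries nor recommends $z$. On that event it would behave identically under $h{\bf 1}_z$, and its recommendation would be wrong. Hence $p_z=0$ for all $z$, and at least $N-1$ actions are tried. For later use, note that this argument gives
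\begin{equation}
\label{eq:haystack}
d\,\mu(N,d)^2<\kappa \quad\Longrightarrow\quad T\geq N-1
\end{equation}
for all $N$ and $d$.

(b) Let $q=\lceil\sqrt N\rceil$. Taking $C$ large forces $d$ to be large and $q/d$ to be small. Since $N\geq(1+\eta)d$, replacing $d$ by $d-2q$ then changes $(N-d)/(Nd)$ by a factor close to one. Lemma \ref{le:welch}, applied with $\eta/2$, therefore yields unit vectors $v_1,\ldots,v_N\in\R^{d-2q}$ with coherence $\mu\leq(1+\eta)\sqrt{(N-d)/(Nd)}$. As $\epsilon'\mu/2<\epsilon$, there is $h\in(\epsilon'/2,1/4]$ with $h\mu\leq\epsilon$.

Let $u_1,\ldots,u_N\in\R^{2q}$ be distinct vectors of the form $(e_a+e_{q+b})/\sqrt2$ with $1\leq a,b\leq q$. For $i\neq j$ we have $u_i^\top u_j\in\{0,1/2\}$. Take $\Xscr=\{1,\ldots,N\}\times\{\pm1\}$ and $\Fscr=\{f_{j,s}:(j,s)\in\Xscr\}$, with
$$\phi(i,\sigma)=\frac{(u_i,\sigma v_i)}{\sqrt2},\qquad f_{j,s}(i,\sigma)=\frac{u_i^\top u_j}{2}+hs\sigma{\bf 1}(i=j).$$
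The function $f_{j,s}$ takes values in $[0,1]$ and satisfies \eqref{eq:accuracy} with $\theta^*=\sqrt2\,(u_j/2,\,hsv_j)$. It equals $1/2+h$ at $(j,s)$ and is at most $1/2-h$ elsewhere, so $(j,s)$ is its only $\epsilon'$-optimal action. The functions $f_{j,1}$ and $f_{j,-1}$ differ only on the pair $(j,\pm1)$. A nonadaptive agent must therefore, with probability one, try an action from each of the $N$ pairs.
\end{proof}

Both instances have features of unit length. Allowing a small chance of error changes little. In (a), an agent that may fail with probability $\delta$ has $p_z\leq\delta$, so it uses at least $(1-\delta)N-1$ trials in expectation.

\section{Upper Bounds}
\label{se:upper}

Our main upper bound matches Theorem \ref{th:lower}.

\begin{theorem}
\label{th:upper}
For all integers $n\geq d$ and $m\geq0$, if
\begin{equation}
\label{eq:condition}
\epsilon'\geq\epsilon\left(2+\frac{m+4}{m+2}\sqrt{\frac{nd}{n-d+1}}\right),
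\end{equation}
then there is a deterministic algorithm that identifies an $\epsilon'$-optimal action within $n+m$ trials. For $m=0$, the algorithm is nonadaptive.
\end{theorem}

\noindent The first $n$ trials form a design of maximal volume, and the case $m=0$ follows directly from known properties of such designs \cite{MO,MSTX,BMV}. In that case the estimation error is paid twice, once at the optimal action and once at the recommended one. The new point is that $m$ adaptive trials remove all but a fraction $2/(m+2)$ of the second payment, whatever the dimension. For example, $3d$ trials suffice for $\epsilon'=\epsilon(\sqrt{2d}+3)$. The proof is in Appendix \ref{ap:upper}.

Condition \eqref{eq:condition} forces $\kappa<1$. The next result applies to every $\epsilon'>2\epsilon$. Let $P_k$ be the Chebyshev polynomials, defined by $P_0=1$, $P_1(z)=z$, and $P_{k+1}=2zP_k-P_{k-1}$.

\begin{theorem}
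\label{th:lifted}
Let $\epsilon'>2\epsilon$, let $k\geq1$ be an integer, and put
$$D=\binom{d+k+1}{k},\qquad g=\frac{P_k(\epsilon'/\epsilon-1)^2}{D}.$$
If $g>1$, then there is a deterministic algorithm that identifies an $\epsilon'$-optimal action within
$$3D+\frac{D}{\log g-1+1/g}\left(\log4+\frac{2k^2\log(4d+3)}{d+k+1}\right)$$
trials.
\end{theorem}

\noindent Some $k$ always qualifies, because the numerator of $g$ grows exponentially in $k$ and the denominator polynomially. The proof, in Appendix \ref{ap:lifted}, uses Barvinok's Chebyshev lifting \cite{Barvinok} and a discounted determinant potential of the kind used by Khachiyan \cite{Khachiyan} and Milo \cite{Milo}. We lift the rewards together with the features. This avoids the factor of two in tolerance that is lost when the lifting serves only to build a design.

Our last result compares arbitrary instances with needles in haystacks. For $\rho>1$, let $H(d,\rho)$ be the supremum of the orders of real square matrices that have rank at most $d$, diagonal entries greater than $\rho$, and all other entries in $[-1,1]$. These are the perturbed identity matrices studied by Alon \cite{Alon}.

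\begin{theorem}
\label{th:universal}
For all $\xi\in(0,1)$ with $\epsilon'>2(1+\xi)\epsilon$,
$$H\Big(d,\frac{\epsilon'}{\epsilon}-1\Big)-1\;\leq\;T\;\leq\;d+1+2d\left(H\Big(d+1,\frac{\epsilon'}{(1+\xi)\epsilon}-1\Big)+1\right)\log\left\lceil\frac d\xi\right\rceil.$$
\end{theorem}

\noindent The algorithm, given in Appendix \ref{ap:universal}, is a greedy elimination rule in the spirit of Amin, Kearns, and Syed \cite{AKS}. We show that whenever it makes slow progress, a large perturbed identity matrix can be extracted.

\section{Discussion}
\label{se:discussion}

Together, the bounds give the following description.

\begin{corollary}
\label{co:main}
Fix $\kappa=d\epsilon^2/\epsilon'^2>0$ and let $d\to\infty$. Then
$$T=\begin{cases}(1+o(1))\,\dfrac{d}{1-\kappa} & \text{if }\kappa<1,\\[2mm] d^{2+o(1)} & \text{if }1<\kappa<\sqrt8.\end{cases}$$
Moreover, $\Tna=(1+o(1))\,d/(1-4\kappa)$ if $\kappa<1/4$, and $\Tna\geq d^{2-o(1)}$ if $\kappa>1/4$.
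\end{corollary}

\begin{proof}
The condition in Theorem \ref{th:lower}(a) is $1-d/N\leq(1-\eta)^2\kappa$. If $\kappa<1$, it holds for $N=\lfloor cd\rfloor$ with any $1<c<1/(1-\kappa)$, once $\eta$ is small. If $\kappa>1$, it holds for $N=\lfloor d^{2-\eta}\rfloor$ and all small $\eta$. Part (b) gives the same conclusions for $\Tna$, with $4\kappa$ in place of $\kappa$.

For $\kappa<1$, condition \eqref{eq:condition} holds with $m=\lceil\sqrt d\rceil$ and some $n=d/(1-\kappa)+O(\sqrt d)$. For $\kappa<1/4$, it holds with $m=0$ and some $n=d/(1-4\kappa)+O(\sqrt d)$. Finally, for fixed $k$, the quantity $g$ in Theorem \ref{th:lifted} tends to $4^{k-1}k!/\kappa^k$. Hence
\begin{equation}
\label{eq:poly}
T=O(d^k)\quad\text{if}\quad\kappa<(4^{k-1}k!)^{1/k},
\end{equation}
and $k=2$ covers $\kappa<\sqrt8$.
\end{proof}

The formula for a given budget $n$, stated in the introduction, follows in the same way. Apply Theorem \ref{th:lower}(a) with $N=n+2$, and apply Theorem \ref{th:upper} with $m=\lfloor\sqrt{n-d}\rfloor$ and a design of size $n-m$.

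Van Roy and Dong illustrate their bound with $\epsilon'=1/4$. Their grey region lies between $\epsilon\sqrt d=1/100$ and $\epsilon\sqrt d=\sqrt{8\ln|\Xscr|}$. Corollary \ref{co:main} places a phase transition inside it, at $\epsilon\sqrt d=1/4$. Below this value the worst-case cost is linear in $d$, and above it the cost is at least nearly quadratic. For nonadaptive agents the transition occurs at $\epsilon\sqrt d=1/8$.

We do not determine the order of $T$ at $\kappa=1$, or its exponent for $\kappa\geq\sqrt8$. A classical construction gives a partial converse to \eqref{eq:poly}. Fix $k$, and let $p$ be the largest prime with $2p\leq d$. Consider the $p^k$ unit vectors $p^{-1/2}(e^{2\pi iQ(x)/p})_{x\in\F_p}$ in $\mathbb{C}^p=\R^{2p}$, where $Q$ has degree at most $k$ and $Q(0)=0$. For $p>k$, Weil's bound \cite[Theorem 5.38]{LN} says that their inner products have modulus at most $(k-1)/\sqrt p$. By \eqref{eq:haystack}, $T=\Omega(d^k)$ if $\kappa>2(k-1)^2$. Thus $T=\Theta(d^2)$ for $2<\kappa<\sqrt8$, while for large $\kappa$ the exponent lies between constant multiples of $\sqrt\kappa$ and $\kappa$. By Theorem \ref{th:universal}, closing this gap amounts to finding the order of $\log H$. That question about perturbed identity matrices remains open \cite{Alon,Milo}.

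\appendix

\section{Proof of Lemma \ref{le:welch}}
\label{ap:welch}

A Hadamard matrix is a square $\pm1$ matrix with orthogonal rows. For $x\geq1$, let $\had{x}$ be the largest order of a Hadamard matrix that does not exceed $x$. Kronecker products give Hadamard matrices of all orders $2^a12^b$. Since $\log12/\log2$ is irrational, $\had{x}/x\to1$ as $x\to\infty$.

We first build a fixed family of vectors whose nonzero inner products have nearly equal magnitudes.

\begin{lemma}
\label{le:flat}
For all rational $\gamma>1$ and all $\xi>0$, there exist $K$, $\alpha>0$, and unit vectors $u_1,\ldots,u_K\in\R^{K/\gamma}$ such that $\sum_{b=1}^K(u_a^\top u_b)^2=\gamma$ for all $a$, and
$$(u_a^\top u_b)^2\in\{0\}\cup\left[\frac{\alpha^2}{1+\xi},\,\alpha^2\right]\quad\text{for all }a\neq b.$$
\end{lemma}

\begin{proof}
Write $\gamma=k/(2s)$ with positive integers $k$ and $s$. For $i=1,\ldots,k$, define the unit vector
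$$w_i=s^{-1/2}\big(\cos(2\pi il/k),\ \sin(2\pi il/k)\big)_{l=1}^s\in\R^{2s},$$
and let $A_{ij}=w_i^\top w_j=s^{-1}\sum_{l=1}^s\cos(2\pi l(i-j)/k)$. Since $2s<k$, these $s$ cosines, as functions of $j$, are orthogonal and have squared norm $k/2$. Hence $\sum_jA_{ij}^2=\gamma$.

We assign a Hadamard order $h_e$ to each subset $e\subseteq\{1,\ldots,k\}$ of size one or two. For a large $t$, let $h_{\{i,j\}}=\had{t/|A_{ij}|}$ if $A_{ij}\neq0$, and $h_{\{i,j\}}=1$ otherwise. Then, for a much larger $W$, let
$$h_{\{i\}}=\had{\frac{W}{\prod_{j\neq i}h_{\{i,j\}}}},\qquad W_i=\prod_{e\ni i}h_e.$$
The ratios $W_i/W$, and the ratios $|A_{ij}|h_{\{i,j\}}/t$ with $A_{ij}\neq0$, can all be made arbitrarily close to one.

Let $O_e$ be a Hadamard matrix of order $h_e$, divided by $\sqrt{h_e}$. Define orthogonal matrices of order $Z=\prod_eh_e$ by
$$B_i=\bigotimes_eB_{i,e},\qquad B_{i,e}=\begin{cases}O_e&\text{if }i\in e,\\ I_{h_e}&\text{if }i\notin e.\end{cases}$$
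For $i\neq j$, the factor of $B_i^\top B_j$ at $e$ is the identity if $e$ contains both or neither of $i$ and $j$. Otherwise it is $O_e$ or $O_e^\top$. Every nonzero entry of $B_i^\top B_j$ therefore has magnitude
$$\prod_{e:\,|e\cap\{i,j\}|=1}h_e^{-1/2}=\frac{h_{\{i,j\}}}{\sqrt{W_iW_j}}.$$

Take the $K=kZ$ unit vectors $w_i\otimes b\in\R^{2sZ}$, where $b$ ranges over the columns of $B_i$. Their Gram matrix has blocks $A_{ij}B_i^\top B_j$. Its diagonal blocks are identities, and each row has squared norm $\sum_jA_{ij}^2=\gamma$. Each nonzero off-diagonal entry has magnitude $|A_{ij}|h_{\{i,j\}}/\sqrt{W_iW_j}$, whose ratio to $t/W$ is arbitrarily close to one. Let $\alpha$ be the largest of these magnitudes.
\end{proof}

To prove Lemma \ref{le:welch}, it suffices to show that
\begin{equation}
\label{eq:goal}
d\,\mu(N,d)^2\leq(1+o(1))(1-d/N)
\end{equation}
along every sequence with $N-d\to\infty$ and $N\leq d^{2-\eta}$. Passing to a subsequence, we may assume that $N/d\to\gamma_0\in[1,\infty]$.

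\paragraph{The case $1<\gamma_0<\infty$.}
We extend the construction of \cite{FMT}, with the family of Lemma \ref{le:flat} playing the role of a block in a Steiner system. Fix $\xi>0$ and a rational $\gamma$ with $(1+\xi)\gamma_0<\gamma<(1+2\xi)\gamma_0$. Take $u_1,\ldots,u_K$ and $\alpha$ from Lemma \ref{le:flat}. Let $\Gamma$ be the graph that joins $a\neq b$ when $u_a^\top u_b\neq0$, and let $E$ be its number of edges. With $\Delta=(\gamma-1)/\alpha^2$, every degree in $\Gamma$ lies in $[\Delta,(1+\xi)\Delta]$.

Wilson's theorem \cite{Wilson} states that, for sufficiently large $v$, the edges of the complete graph on $v$ vertices can be partitioned into copies of $\Gamma$, provided that $E$ divides $\binom v2$ and the greatest common divisor of the degrees divides $v-1$. Both conditions hold if $v\equiv1\pmod{2E}$. Let $v$ be the largest such integer with $v^2\leq\gamma\Delta d$, so that $v^2\sim\gamma\Delta d$, and fix a partition. Suppose vertex $a$ lies in $r_a$ copies. Its degrees in these copies sum to $v-1$, so
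$$\frac{v-1}{(1+\xi)\Delta}\leq r_a\leq\frac{v-1}{\Delta}.$$

Give each copy of $\Gamma$ its own space $\R^{K/\gamma}$, orthogonal to the others, and attach the vectors $u_1,\ldots,u_K$ of that space to the corresponding vertices. There are $\sum_ar_a/K$ copies, so the total dimension is $\sum_ar_a/\gamma\leq v^2/(\gamma\Delta)\leq d$. Vertex $a$ receives $r_a$ orthonormal vectors. Keep
$$r=\had{\frac{v-1}{(1+\xi)\Delta}}$$
of them, and replace these by the $r$ orthonormal combinations, with coefficients $\pm r^{-1/2}$, given by the rows of a Hadamard matrix.

Consider two of the resulting vectors, belonging to vertices $a\neq b$. Only copies that contain both vertices can contribute to their inner product, and a copy in which $a$ and $b$ are not adjacent contributes zero. Exactly one copy contains the edge $ab$. The inner product therefore has magnitude at most $\alpha/r$.

We have produced $vr\sim\gamma d/(1+\xi)$ vectors, which is eventually more than $N$. Hence
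$$d\,\mu(N,d)^2\leq\frac{d\alpha^2}{r^2}\longrightarrow\frac{(1+\xi)^2\alpha^2\Delta}{\gamma}=(1+\xi)^2\left(1-\frac1\gamma\right).$$
Letting $\xi\to0$ gives \eqref{eq:goal}.

\paragraph{The case $\gamma_0=1$.}
We use a blow-up similar to that of Bukh and Cox \cite{BC}. Let $k=N-d$, fix an integer $c\geq2$, and put $b=\lfloor N/(ck)\rfloor$. Then $k\to\infty$ and $b\to\infty$. The previous case provides a Gram matrix $A$ of $ck$ unit vectors in $\R^{(c-1)k}$ with coherence
$$\mu_0\leq\frac{1+o(1)}{\sqrt{c(c-1)k}}.$$
Let $\Pi$ be the $b\times b$ matrix with all entries $1/b$. The matrix
$$I+(A-I)\otimes\Pi=A\otimes\Pi+I\otimes(I-\Pi)$$
is positive semidefinite and has nullity at least $k$. It has unit diagonal, and its other entries have magnitude at most $\mu_0/b$. Its direct sum with $I_{N-ckb}$ is therefore a Gram matrix of $N$ unit vectors in $\R^d$. Thus
$$d\,\mu(N,d)^2\leq\frac{d\mu_0^2}{b^2}\leq(1+o(1))\,\frac{c}{c-1}\cdot\frac kN.$$
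Letting $c\to\infty$ gives \eqref{eq:goal}.

\paragraph{The case $\gamma_0=\infty$.}
We use a real variant of the quadratic construction of mutually unbiased bases \cite{WF}. Fix an odd $m$ with $2/(m+1)<\eta$. Let $p$ be the largest prime not exceeding $d^{1/(m+1)}$, and let $q=p^m$. Then $(p-1)q\leq d$. By the prime number theorem, $(p-1)q\sim d$, and eventually $p$ is odd and $q^2\geq N$.

Let $s_y$, $y\in\F_p$, be the unit vertices of a regular simplex in $\R^{p-1}$, so that $s_y^\top s_{y'}=(p{\bf 1}(y=y')-1)/(p-1)$. With ${\rm Tr}:\F_q\to\F_p$ denoting the trace, define $q^2$ unit vectors
$$v_{a,b}=q^{-1/2}\big(s_{{\rm Tr}(ax^2+bx)}\big)_{x\in\F_q}\in\R^{(p-1)q},\qquad a,b\in\F_q.$$
For $(a,b)\neq(a',b')$, we have $v_{a,b}^\top v_{a',b'}=(p\nu-q)/((p-1)q)$, where $\nu$ counts the zeros of ${\rm Tr}((a-a')x^2+(b-b')x)$. If $a=a'$, then $\nu=q/p$. Otherwise, completing the square shows that $\nu$ is the size of a level set of the nondegenerate quadratic form ${\rm Tr}((a-a')x^2)$. In an odd number $m$ of variables over $\F_p$, such a level set has size $p^{m-1}$ or $p^{m-1}\pm p^{(m-1)/2}$ \cite[Theorem 6.27]{LN}. Hence $|p\nu-q|\leq\sqrt{pq}$, and
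$$d\,\mu(N,d)^2\leq\frac{p}{p-1}\cdot\frac{d}{(p-1)q}\longrightarrow1.$$
This proves \eqref{eq:goal} in the last case. \qed

\section{Proof of Theorem \ref{th:upper}}
\label{ap:upper}

Each of our upper bounds only improves when $d$ decreases. In this and the following sections, we may therefore assume that the features span $\R^d$. (If all features vanish, every action is $2\epsilon$-optimal.) We begin with a known property of maximal volume designs \cite{MO,MSTX,BMV}, and include its short proof.

\begin{lemma}
\label{le:design}
Suppose the values of $\psi:\Xscr\to\R^p$ span $\R^p$, and let $n\geq p$. There exist $z_1,\ldots,z_n\in\Xscr$, not necessarily distinct, such that $M=\frac1n\sum_i\psi(z_i)\psi(z_i)^\top$ is invertible and
$$\psi(x)^\top M^{-1}\psi(x)\leq\frac{np}{n-p+1}\quad\text{for all }x\in\Xscr.$$
\end{lemma}

\begin{proof}
Choose the $z_i$ to maximize the determinant of $G=nM$. Fix $x$, and let $\tau=\psi(x)^\top G^{-1}\psi(x)$ and $\tau_i=\psi(z_i)^\top G^{-1}\psi(z_i)$. Replacing $z_i$ by $x$ multiplies the determinant by
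$$(1-\tau_i)(1+\tau)+\big(\psi(z_i)^\top G^{-1}\psi(x)\big)^2,$$
which must be at most one. Summing over $i$ gives $(n-p)(1+\tau)+\tau\leq n$, that is, $\tau\leq p/(n-p+1)$.
\end{proof}

Apply the lemma to $\phi$ and try $z_1,\ldots,z_n$. Write $\|\theta\|_M^2=\theta^\top M\theta$ and
$$L=\sqrt{\frac{nd}{n-d+1}},\qquad R=\frac{\epsilon'-2\epsilon}{L}\geq\frac{m+4}{m+2}\,\epsilon.$$
By the Cauchy-Schwarz inequality, $\|\tilde f_\theta\|_\infty\leq L\|\theta\|_M$ for all $\theta$. Let $\theta_0$ minimize $\sum_i(f^*(z_i)-\tilde f_\theta(z_i))^2$. The vector $(\tilde f_{\theta_0-\theta^*}(z_i))_i$ is an orthogonal projection of $(f^*(z_i)-\tilde f_{\theta^*}(z_i))_i$, so $\|\theta_0-\theta^*\|_M\leq\epsilon$. Put $r_0=\epsilon$.

The algorithm proceeds in stages $j=0,1,\ldots$, maintaining the invariant
\begin{equation}
\label{eq:invariant}
\|\theta_j-\theta^*\|_M\leq r_j,\qquad 0<r_j<R.
\end{equation}
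In stage $j$, let $x_j$ maximize $\tilde f_{\theta_j}$, and let $U_j=\tilde f_{\theta_j}(x_j)+Lr_j+\epsilon$.
\begin{enumerate}
\item If $r_j\leq R/2$, recommend $x_j$ without trying it.
\item Otherwise try $x_j$, and recommend it if $f^*(x_j)\geq U_j-\epsilon'$.
\item Otherwise continue with
$$\theta_{j+1}=\theta_j-\frac{R-r_j}{L}M^{-1}\phi(x_j),\qquad r_{j+1}=\sqrt{r_j^2-(R-r_j)^2}.$$
\end{enumerate}
The update of $\theta_j$ is a step of the relaxation method for linear inequalities \cite{MS}.

By \eqref{eq:invariant}, $\max_xf^*(x)\leq U_j$, so a recommendation in step 2 is $\epsilon'$-optimal. The same holds in step 1, where $f^*(x_j)\geq U_j-2Lr_j-2\epsilon\geq U_j-\epsilon'$. If step 3 is reached, then
$$(\theta_j-\theta^*)^\top\phi(x_j)\geq\tilde f_{\theta_j}(x_j)-f^*(x_j)-\epsilon>\epsilon'-2\epsilon-Lr_j=L(R-r_j).$$
Together with $\phi(x_j)^\top M^{-1}\phi(x_j)\leq L^2$, this gives
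$$\|\theta_{j+1}-\theta^*\|_M^2\leq r_j^2-2(R-r_j)^2+(R-r_j)^2=r_{j+1}^2.$$
Since $R/2<r_j<R$, we also have $0<r_{j+1}<R$. The invariant is preserved.

It remains to count the stages. Let $s_j=1-r_j/R\in(0,1)$. The update of $r_j$ reads $(1-s_{j+1})^2=1-2s_j$, or $s_j=s_{j+1}(1-s_{j+1}/2)$. Hence
$$\frac1{s_j}=\frac1{s_{j+1}}+\frac1{2-s_{j+1}}\geq\frac1{s_{j+1}}+\frac12.$$
Initially $1/s_0\leq(m+4)/2$. If stage $m$ is reached, then $1/s_m\leq2$, so $r_m\leq R/2$ and the algorithm stops in step 1. The stages therefore use at most $m$ trials. \qed

\section{Proof of Theorem \ref{th:lifted}}
\label{ap:lifted}

Call $\theta\in\R^d$ {\it consistent} if $|\tilde f_\theta(x)-f^*(x)|\leq\epsilon$ for every action $x$ tried so far. The algorithm first tries $d$ actions whose features have the largest absolute determinant, and changes coordinates so that these features become the standard basis. Let $\theta^\circ\in\R^d$ be the vector of their rewards. By Cramer's rule and the definition of consistency,
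\begin{equation}
\label{eq:box}
\|\phi(x)\|_\infty\leq1\ \text{ for all }x,\qquad\|\theta-\theta^\circ\|_\infty\leq\epsilon\ \text{ for all consistent }\theta.
\end{equation}

Next, let the coordinates of $\psi':\Xscr\to\R^{D'}$ form a basis of the space of functions on $\Xscr$ that are polynomials in $\phi(x)$ of degree at most $k$. The algorithm tries the actions $z_1,\ldots,z_n$ given by Lemma \ref{le:design} for $\psi'$ and $n=2D'$.

Let $\rho=\epsilon'/\epsilon-1$. In rounds $t=0,1,\ldots$, the algorithm picks $(\theta_t,x_t)$ to maximize $\tilde f_\theta(x)$ over consistent $\theta$ and $x\in\Xscr$, and tries $x_t$. It stops and recommends $x_t$ if
\begin{equation}
\label{eq:stop}
\tilde f_{\theta_t}(x_t)-f^*(x_t)\leq\rho\epsilon.
\end{equation}
Since $\theta^*$ is consistent, $\max_xf^*(x)\leq\tilde f_{\theta_t}(x_t)+\epsilon$, so the recommendation is $\epsilon'$-optimal. We must bound the number of rounds in which \eqref{eq:stop} fails.

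Define $y(x)=(f^*(x)-\tilde f_{\theta^\circ}(x))/((d+1)\epsilon)$, which lies in $[-1,1]$ by \eqref{eq:box}. Let $\psi''(x)\in[-1,1]^{D''}$ list the monomials in $(\phi(x),y(x))$ that have degree at most $k$ and involve $y$, and let $\psi=(\psi',\psi'')$. Then
$$D''=\binom{d+k}{k-1}=\frac{kD}{d+k+1},\qquad D'+D''\leq D.$$
The normalized residual
$$\ell_t(x)=\frac{\tilde f_{\theta_t}(x)-f^*(x)}{\epsilon}=\frac{(\theta_t-\theta^\circ)^\top\phi(x)}{\epsilon}-(d+1)y(x)$$
is a linear form in $(\phi,y)$ whose coefficients have absolute sum at most $2d+1$. By the recurrence for $P_k$, the coefficients of $P_k(\ell_t)$ have absolute sum at most $B=(4d+3)^k$. Hence $P_k(\ell_t(x))=c_t^\top\psi(x)$ for some $c_t=(c_t',c_t'')$ with $\|c_t''\|_2\leq B$.

Recall that $|P_k|\leq1$ on $[-1,1]$ and that $P_k$ increases on $[1,\infty)$. Thus $|c_t^\top\psi(x)|\leq1$ for every action $x$ tried before round $t$. If \eqref{eq:stop} fails, then $(c_t^\top\psi(x_t))^2\geq P_k(\rho)^2=gD$.

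Define $\beta\in(0,1)$ by $\beta/(1-\beta)=(1-1/g)/D$, and let
\begin{align*}
M_0&=\frac1{2n}\sum_{i=1}^n\psi(z_i)\psi(z_i)^\top+\frac1{2B^2}\begin{pmatrix}0&0\\0&I_{D''}\end{pmatrix},\\
M_{t+1}&=(1-\beta)M_t+\beta\,\psi(x_t)\psi(x_t)^\top.
\end{align*}
Write $M_t'$ and $M_t''$ for the diagonal blocks of $M_t$. The block $M_0'$ is positive definite, and its Schur complement in $M_0$ is at least $I/(2B^2)$. So every $M_t$ is positive definite, and
\begin{equation}
\label{eq:det0}
\det M_0\geq(2B^2)^{-D''}\det M_0'.
\end{equation}

We have $c_t^\top M_0c_t\leq1$. Since $M_t$ is a convex combination of $M_0$ and the matrices $\psi(x_s)\psi(x_s)^\top$ with $s<t$, we also have $c_t^\top M_tc_t\leq1$. If \eqref{eq:stop} fails, the Cauchy-Schwarz inequality gives $\psi(x_t)^\top M_t^{-1}\psi(x_t)\geq gD$, and so
\begin{equation}
\label{eq:growth}
\frac{\det M_{t+1}}{\det M_t}\geq(1-\beta)^D\left(1+\frac{\beta gD}{1-\beta}\right)\geq e^{-1+1/g}\,g.
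\end{equation}

In the other direction, Lemma \ref{le:design} gives $\psi'(x)^\top(M_0')^{-1}\psi'(x)\leq4D'$ for all $x$. It follows that ${\rm trace}((M_0')^{-1}M_t')\leq4D'$, and hence that $\det M_t'\leq4^{D'}\det M_0'$. The diagonal entries of $M_t''$ are at most one, so $\det M_t''\leq1$. By Fischer's inequality,
\begin{equation}
\label{eq:dett}
\det M_t\leq\det M_t'\,\det M_t''\leq4^{D'}\det M_0'.
\end{equation}
If the first $t$ rounds fail, \eqref{eq:det0}, \eqref{eq:growth}, and \eqref{eq:dett} yield
$$t\left(\log g-1+\frac1g\right)\leq D'\log4+D''\log(2B^2)\leq D\log4+\frac{2k^2D\log(4d+3)}{d+k+1}.$$
Apart from the failed rounds, there are at most $d+2D'+1\leq3D$ trials. \qed

\section{Proof of Theorem \ref{th:universal}}
\label{ap:universal}

For the lower bound, let $\rho=\epsilon'/\epsilon-1$, and let $A$ be an $N\times N$ matrix as in the definition of $H(d,\rho)$. After scaling its rows down, we may assume that all diagonal entries equal some $\rho'>\rho$ with $h=(1+\rho')\epsilon\leq1$. Factor $\epsilon A_{zx}=\theta_z^\top\phi(x)$ in $\R^d$, scaling the factors so that $\|\theta_z\|_2\leq1$. Then $h{\bf 1}_z$ satisfies \eqref{eq:accuracy} and $h>\epsilon'$. The argument for Theorem \ref{th:lower}(a) gives $T\geq N-1$.

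For the upper bound, let $\bar\epsilon=(1+\xi)\epsilon$ and $\bar H=H(d+1,\epsilon'/\bar\epsilon-1)$. Start with the $d$ trials that establish \eqref{eq:box}. Split the cube $\{\theta:\|\theta-\theta^\circ\|_\infty\leq\epsilon\}$ into $\lceil d/\xi\rceil^d$ equal subcubes, and take their centers as candidates. Some candidate $\bar\theta$ has $\|\bar\theta-\theta^*\|_\infty\leq\xi\epsilon/d$, and hence $\|f^*-\tilde f_{\bar\theta}\|_\infty\leq\bar\epsilon$.

For each candidate $\theta$, let $x_\theta$ maximize $\tilde f_\theta$. Say that outcome $y$ at action $x$ {\it removes} $\theta$ if
$$|\tilde f_\theta(x)-y|>\bar\epsilon\qquad\text{or}\qquad\tilde f_\theta(x_\theta)+\bar\epsilon\leq y+\epsilon'.$$
An observed outcome can remove $\bar\theta$ only through the second condition, and the action tried is then $\epsilon'$-optimal. So once all candidates have been removed, the agent can recommend the best action it has tried. Because $\epsilon'>2\bar\epsilon$, every outcome at $x_\theta$ removes $\theta$.

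Let $V$ be the nonempty set of remaining candidates. For each action $x$, let $\hat y(x)\in\R$ be an outcome that removes the fewest members of $V$, and let $q(x)$ be the number it removes. The agent tries an action that attains $q=\max_xq(x)\geq1$, and thereby removes at least $q$ candidates. We claim that
\begin{equation}
\label{eq:progress}
q\geq\frac{|V|}{2(\bar H+1)}.
\end{equation}

Form a graph on $V$ by joining each $\theta$ to all other candidates removed by outcome $\hat y(x_\theta)$ at $x_\theta$. The graph has at most $(q-1)|V|$ edges, so by Tur\'an's theorem it has an independent set $S$ with $|S|\geq|V|/(2q-1)$. For distinct $\theta,\theta'\in S$,
$$|\tilde f_\theta(x_{\theta'})-\hat y(x_{\theta'})|\leq\bar\epsilon,\qquad\tilde f_\theta(x_\theta)-\hat y(x_{\theta'})>\epsilon'-\bar\epsilon.$$
Let $\theta^+$ maximize $\hat y(x_\theta)$ over $\theta\in S$. For $\theta\in S\setminus\{\theta^+\}$, the second inequality with $\theta'=\theta^+$ gives $\tilde f_\theta(x_\theta)-\hat y(x_\theta)>\epsilon'-\bar\epsilon$. The matrix
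$$\left(\frac{\theta^\top\phi(x_{\theta'})-\hat y(x_{\theta'})}{\bar\epsilon}\right)_{\theta,\theta'\in S\setminus\{\theta^+\}}$$
thus has rank at most $d+1$, diagonal entries greater than $\epsilon'/\bar\epsilon-1$, and other entries in $[-1,1]$. Hence $|S|\leq\bar H+1$, which proves \eqref{eq:progress}.

After $t$ such trials, at most $\lceil d/\xi\rceil^de^{-t/(2(\bar H+1))}$ candidates remain. None remain once $t>2d(\bar H+1)\log\lceil d/\xi\rceil$. \qed

\end{document}
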